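# Recursive causal models with hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theorem of Kiiveri, Speed and Carlin identifies the Markov properties of a recursive causal graph with a factorisation of the density. We extend it to graphs whose endogenous vertices have hidden common causes. For strictly positive densities of non-constant variables on arbitrary standard Borel spaces, the nested Markov constraints hold if and only if the density is the margin of a recursive factorisation whose factors are normalised but may take negative values. Suppose further that each variable is finite-valued or lies in a compact interval, and that the densities are sufficiently smooth. Then no negative values are needed near the margin of any factorisation whose factors lie between positive constants. These results strengthen Evans's theorem on the algebraic completeness of the nested constraints and remove its restriction to finite state spaces.

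*Mathematics subject classification*: 62H22, 62D20.

*Keywords and phrases*: causal models, hidden variables, nested Markov property, factorisation, signed measures.

## Introduction

Kiiveri, Speed and Carlin (1984) proved that a strictly positive density factorises over a recursive causal graph exactly when it has the global, or equivalently the local, Markov property. Lauritzen *et al.* (1990) removed positivity for directed graphs, and Frydenberg (1990) treated chain graphs. In all of this work every variable is observed.

When some causes are hidden, the observed density satisfies equations which are not conditional independences, see Robins (1986) and Verma and Pearl (1990). Tian and Pearl (2002) gave a procedure for generating them. Richardson *et al.* (2023) organised them into the global and local *nested* Markov properties, and proved that these are equivalent and follow from the hidden variable factorisation. The remaining implication of the 1984 theorem, from the Markov property back to that factorisation, is false, because hidden variables also impose inequalities.

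The closest substitute known to us is due to Evans (2018). For finite state spaces he showed, by an analysis at the uniform distribution, that the hidden variable model and the nested model have the same dimension and satisfy the same polynomial equations. This leaves three questions. Does an individual nested Markov density have a hidden variable factorisation of some kind? Near which densities do the two models coincide? And what holds for variables which are not discrete, a gap pointed out in Evans (2023, Section 5)?

In Section 2 we show that the missing implication holds once the factors are allowed to take negative values. The hidden causes may be attached to the endogenous vertices in any way. The only assumptions on the distribution are a strictly positive density and non-constant variables, so Gaussian and mixed distributions are included. Section 3 concerns smooth densities on products of finite sets and compact intervals. There we show that the implication holds with ordinary probabilities near the margin of any factorisation whose factors lie between positive constants, and that continuity cannot replace smoothness. Section 4 specialises to discrete distributions, where Evans's theorem follows as a consequence.

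## 2. General results

2.1. *Causal graphs with hidden vertices.* A recursive causal graph $\mathfrak G$ has a finite vertex set $V=V_x\cup V_n$. Undirected edges join only *exogenous* vertices, those of $V_x$, and form a graph $\mathfrak G_x$. Arrows end only at *endogenous* vertices, those of $V_n$, and form no directed cycle. All of $V$ is observed.

We adjoin a finite set $W$ of *hidden* vertices. These have no causes, meet no undirected edge, and send arrows to arbitrary subsets of $V_n$. In a directed graph, hidden vertices with causes can be replaced by ones of this kind without changing the set of observed distributions, see Evans (2016).

For $j\in V_n$ let $D_j\subseteq V$ and $H_j\subseteq W$ be the observed and the hidden direct causes of $j$. Put $\bar D_j=D_j\cup\{j\}$ and, for $S\subseteq V_n$, put $\bar S=\bigcup_{j\in S}\bar D_j$.

Two endogenous vertices are *linked* if they have a common hidden cause. A non-empty $S\subseteq V_n$ is *connected* if the links between its own members connect it. The maximal connected subsets of $S$ are its *districts*. A vertex $j\in S$ is *extreme* in $S$ if it sends no arrow to a member of $S$. We write $S-j$ for $S\setminus\{j\}$.

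Number $V_n$ so that arrows go from smaller to larger numbers, and write $S_{\le j}$, $S_{>j}$ and so on for the corresponding parts of $S$. The last member of $S$ is always extreme in $S$.

Finally, $\mathfrak G(S)$ is the undirected graph on $V$ obtained from $\mathfrak G_x$ by making $\bar C$ complete for each district $C$ of $S$.

EXAMPLE 1. Let $V_x=\{1\}$ and $V_n=\{2,3,4\}$, with arrows $1\to2\to3\to4$ and one hidden cause of $2$ and $4$. The districts of $V_n$ are $\{2,4\}$ and $\{3\}$. Both $2$ and $4$ are extreme in $\{2,4\}$.

2.2. *Factorisations and derived densities.* Each observed variable takes values in a standard Borel space $\mathcal X_i$. The joint distribution has a strictly positive density $p$ with respect to a product measure $dx=\prod dx_i$. Passing to equivalent measures, we take each $dx_i$ to be a probability measure. The density of the exogenous variables is $p_x$. Identities, and statements that a function depends only on certain variables, are understood almost everywhere.

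We assume throughout that no observed variable is almost surely constant. Thus $\mathcal X_i$ has a subset $E_i$ of measure $e_i\in(0,1)$. The function
$$u_i=1_{E_i}-e_i$$
has integral zero, and both $u_i$ and $1/u_i$ are bounded.

We use one standard fact: for a strictly positive density, the local and global Markov conditions over an undirected graph are equivalent, see Kiiveri *et al.* (1984, Section 2.2). A density satisfying them is called *Markov* over that graph.

A *system* consists of a probability space $(\Lambda_h,\mu_h)$ for each $h\in W$ and a real measurable function $g_j(x_{\bar D_j},\lambda_{H_j})$ for each $j\in V_n$. Writing $\mu=\prod\mu_h$, we require that $\int g_j\,dx_j=1$ and that $\prod_{j\in S}g_j$ be absolutely integrable with respect to $dx\,d\mu$ for every $S\subseteq V_n$.

The system is *proper* if every $g_j\ge0$. Integrability is then automatic, and we have an ordinary recursive causal model with independent hidden variables.

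For any system put
$$k_S=\int\prod_{j\in S}g_j\,d\mu .$$
This depends only on $x_{\bar S}$. Different districts of $S$ involve different hidden variables, and if $j$ is extreme in $S$ then $x_j$ occurs only in $g_j$. Fubini's theorem therefore gives
$$k_S=\prod_{C\text{ a district of }S}k_C,\qquad \int k_S\,dx_j=k_{S-j}\quad(j\text{ extreme in }S).\tag{2.1}$$

An *$S$-kernel* is defined recursively. The only $\emptyset$-kernel is $1$. For $S\neq\emptyset$ it is a strictly positive function $q$ of $x_{\bar S}$ such that $\int q\,dx_j$ is an $(S-j)$-kernel for every $j$ extreme in $S$. In particular, kernels are integrable.

LEMMA 1. *Let $S_1,\dots,S_m$ be disjoint and let $q_l$ be an $S_l$-kernel. Then $\prod q_l$ is a $\bigcup S_l$-kernel, and it has no other factorisation into kernels on $S_1,\dots,S_m$.*

PROOF. We use induction on the size of the union. Let $j$ be extreme in the union, say $j\in S_1$. Only $q_1$ involves $x_j$, so integrating over $x_j$ gives a product of kernels on $S_1-j,S_2,\dots,S_m$. This proves the first assertion. By induction the integral determines $q_2,\dots,q_m$, and $q_1$ is then found by division. ∎

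The Markov properties concern certain conditional densities computed from $p$, following Tian and Pearl (2002). Suppose $q(x)>0$ and $\int q\,dx_S=1$. For $j\in S$ put
$$q[j]=\int q\,dx_{S_{>j}}\Big/\int q\,dx_{S_{\ge j}},$$
so that $q=\prod_{j\in S}q[j]$. The *derived pairs* of $p$ are $(V_n,p/p_x)$ and all pairs obtained from it by repeating the following two moves.

* *Removal*: pass from $(S,q)$ to $(S-j,\int q\,dx_j)$, where $j$ is extreme in $S$.
* *Splitting*: pass from $(S,q)$ to $(C,\prod_{j\in C}q[j])$, where $C$ is a district of $S$.

Every derived pair satisfies $\int q\,dx_S=1$; after a splitting this is seen by integrating in decreasing order. Hence $p_xq$ is a strictly positive density. A connected set which occurs in a derived pair is called *intrinsic*. Which sets are intrinsic depends only on the graph.

2.3. *The main theorem.*

THEOREM 1. *Let $\mathfrak G$ be a recursive causal graph with hidden vertices as in 2.1. Let $p$ be a strictly positive density of non-constant variables indexed by $V$. The following are equivalent.*

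(1) *The recursive causal factorisation with real factors: $p_x$ is Markov over $\mathfrak G_x$, and for some system, not necessarily proper,*
$$p=p_x\int\prod_{j\in V_n}g_j\,d\mu.\tag{RCF}$$

(2) *The global nested Markov property: for every derived pair $(S,q)$, the density $p_xq$ is globally Markov over $\mathfrak G(S)$.*

(3) *The local nested Markov property: $p_x$ is locally Markov over $\mathfrak G_x$, and whenever $(S,q)$ is a derived pair, $j$ is extreme in $S$ and $C$ is the district of $S$ containing $j$,*
$$q\Big/\int q\,dx_j\quad\text{depends only on }x_{\bar C}.\tag{LM}$$

*When these hold, the spaces $\Lambda_h$ in (1) may be taken to be countable.*

EXAMPLE 1 (continued). Abbreviate conditional densities to $(2\,|\,1)$ and so on. Condition (3) says that $(3\,|\,12)$ and $\int(2\,|\,1)(4\,|\,123)\,dx_2$ are free of $x_1$. By the theorem, these two constraints hold exactly when
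$$p=p_x(x_1)\sum_\lambda\mu(\lambda)\,g_2(x_1,x_2,\lambda)\,g_3(x_2,x_3)\,g_4(x_3,x_4,\lambda)$$
for some system.

The system cannot always be proper. Let the variables take the values $\pm1$, with uniform reference measures. Put $p=1+\theta x_2x_4s(x_1,x_3)$, where $s(1,1)=-1$ and $s=1$ otherwise. Both constraints hold for $|\theta|<1$, whereas the inequality of Clauser *et al.* (1969) forces $|\theta|\le\frac12$ for a proper system.

REMARK. If $W$ is empty, the proof shows that $g_j=(j\,|\,D_j)$, and (1) is the factorisation of Kiiveri *et al.* Their local property is (LM) with $S$ consisting of $j$ and its endogenous non-descendants. For directed graphs, the equivalence of (2) and (3) and their necessity for proper systems are known in other notation from Richardson *et al.* (2023). The new assertion is that (3) implies (1).

PROOF. (1) *implies* (2). We claim that $q=k_S$ for every derived pair $(S,q)$. This holds for the first pair, and by (2.1) it is preserved by removal. Suppose that $q=k_S$ and that $C$ is a district of $S$. For $j\in C$, (2.1) gives
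$$q[j]=k_{S_{\le j}}/k_{S_{<j}}=k_{C_{\le j}}/k_{C_{<j}}.$$
The cancellation is legitimate because $k_{S_{<j}}>0$. The product over $j\in C$ telescopes to $k_C$, proving the claim.

Thus $p_xq=p_x\prod k_C$, the product being over the districts of $S$. Let $d$ separate $a$ from $b$ in $\mathfrak G(S)$. Enlarging $a$ and $b$, we may suppose that $a,b,d$ partition $V$. Since $p_x$ is Markov, it is a function of $x_{a\cup d}$ times a function of $x_{b\cup d}$. Each $\bar C$ is complete, and so lies in $a\cup d$ or in $b\cup d$. Hence $p_xq$ factorises in the same way, and $X_a$ and $X_b$ are independent given $X_d$.

(2) *implies* (3). The pair $(\emptyset,1)$ shows that $p_x$ is Markov. If $j$ is extreme in $S$, its neighbours in $\mathfrak G(S)$ are the other members of $\bar C$. Under $p_xq$, the conditional density of $X_j$ given all other variables is $q/\int q\,dx_j$. This gives (LM).

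(3) *implies* (1). The density $p_x$ is Markov, so we need only construct the system. We do this in four steps.

*Step 1: one kernel for each intrinsic set.* Let $(S,q)$ be derived and let $j\in S$. Applying (LM) after removing $S_{>j}$, we see that $q[j]$ depends only on $x_{\bar S}$. So does $q$, and by induction on $|S|$ every derived $q$ is an $S$-kernel. Splitting therefore factorises $q$ into kernels on the districts of $S$.

We show that an intrinsic set $T$ occurs in only one derived pair. Consider the derived pairs with $T\subseteq S$, and the moves which strictly decrease $S$ and retain $T$. Any two such moves from one pair can be continued to a common pair. For two removals this is Fubini's theorem.

The other case is the removal of $j$ and the splitting to the district $K$ containing $T$. Let $L$ be the district of $S-j$ containing $T$. After removing $j$ we split to $L$. After splitting to $K$, we remove $j$ if $j\in K$, and then split to $L$. Each route yields the factor on $L$ in a factorisation of $\int q\,dx_j$ into kernels on the districts of $S-j$. By Lemma 1 the results agree.

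It follows by induction on $|S|$, as in Newman (1942), that all maximal sequences of these moves from a given pair end at the same pair. Every derivation of a pair $(T,q)$ is such a sequence, once moves which change nothing are omitted. Thus $q$ is unique, and we call it $q_T$. We now have
$$\frac p{p_x}=\prod_{K\text{ a district of }V_n}q_K,\qquad \int q_C\,dx_j=\prod_{K\text{ a district of }C-j}q_K\tag{2.2}$$
for $C$ intrinsic and $j$ extreme in $C$. All the sets $K$ appearing here are intrinsic.

*Step 2: interactions.* A *packing* of $S$ is a family, possibly empty, of disjoint intrinsic subsets of $S$. For intrinsic $C$ define $\Delta_C$, by induction on $|C|$, through the equation $m_C=q_C$, where
$$m_S=\sum_{\mathcal P\text{ a packing of }S}\ \prod_{K\in\mathcal P}\Delta_K.\tag{2.3}$$
Then $\Delta_C$ is a linear combination of products $\prod_{K\in\mathcal P}q_K$ over packings $\mathcal P$ of $C$. It therefore depends only on $x_{\bar C}$, and by Lemma 1 every term of (2.3) is integrable.

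A connected subset of $S$ lies in one district, so $m_S$ is the product of the $m_K$ over the districts $K$ of $S$. By (2.2),
$$m_{V_n}=p/p_x,\qquad m_{C-j}=\int q_C\,dx_j\tag{2.4}$$
for $C$ intrinsic and $j$ extreme in $C$.

We claim that
$$\int\Delta_C\,dx_j=0\qquad(j\text{ extreme in }C).\tag{2.5}$$
Integrate (2.3), with $S=C$, over $x_j$. The packings which do not cover $j$ give terms free of $x_j$, with sum $m_{C-j}$. Suppose a packing covers $j$ by a set $K\ne C$. Then $j$ is extreme in $K$ and only $\Delta_K$ involves $x_j$, so the term has integral zero by induction. The only remaining term is $\Delta_C$, and (2.5) follows from (2.4).

*Step 3: expansion of the interactions.* For each intrinsic $C$ we find bounded functions $f_{r,j}(x_{\bar D_j})$, for $j\in C$ and $r\ge1$, such that
$$\int f_{r,j}\,dx_j=0,\qquad \Delta_C=\sum_r\prod_{j\in C}f_{r,j}.\tag{2.6}$$
Put $M_C=\sum_r\prod_{j\in C}|f_{r,j}|$. We treat the intrinsic sets one at a time and maintain the following property.

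(I) A product over a packing of $V_n$ is integrable if its factor at each set $K$ is either $q_K$ or, when $K$ has already been treated, $M_K$.

Initially (I) holds by Lemma 1. To treat $C$, let $w$ be the sum of all the products in (I) whose packings avoid $C$, including the empty product. Let $J$ range over all subsets of the set of extreme vertices of $C$, including $\emptyset$, and put
$$w^*=\sum_J\int w\,dx_J .$$
Then $w^*\ge1$ and $w^*$ is integrable.

By Step 2 and (2.2), $\int|\Delta_C|\,dx_J$ is bounded by a linear combination of products of the $q_K$ over packings of $C$. Hence (I) gives
$$\int|\Delta_C|\,w^*\,dx=\sum_J\int\Big(\int|\Delta_C|\,dx_J\Big)w\,dx<\infty .$$

Linear combinations of indicators of measurable rectangles are dense in $L^1$ of any finite measure on $\prod_{i\in\bar C}\mathcal X_i$. Apply this to the margin of $w^*dx$. Take approximations to $\Delta_C$ with summable errors, and write the first of them and each successive difference in terms of disjoint rectangles. We obtain
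$$\Delta_C=\sum_rc_r1_{R_r},\qquad \int M^0w^*\,dx<\infty,\quad\text{where }M^0=\sum_r|c_r|1_{R_r}.$$

Let $\Pi$ be the product of the operators $F\mapsto F-\int F\,dx_j$ over the extreme vertices $j$ of $C$. It is continuous on $L^1(dx)$, and it fixes $\Delta_C$ by (2.5). Therefore
$$\Delta_C=\sum_rc_r\Pi1_{R_r},\qquad \sum_r|c_r\Pi1_{R_r}|\le\sum_J\int M^0\,dx_J.\tag{2.7}$$

Each $c_r\Pi1_{R_r}$ is a product of bounded functions of the single variables $x_i$, $i\in\bar C$. The functions at the extreme vertices of $C$ have integral zero. We distribute the factors among the members of $C$ as follows.

* An extreme vertex keeps its own factor.
* Every other $i\in\bar C$ is a direct cause of some $c(i)\in C$, and gives its factor to $c(i)$.
* If $i\in C$ is not extreme, we also give $u_i(x_i)$ to $i$ and $1/u_i(x_i)$ to $c(i)$.

Let $f_{r,j}$ be the product of the factors held by $j$. It is a function of $x_j$ with integral zero, times a function of $x_{D_j}$. Also $\prod_jf_{r,j}=c_r\Pi1_{R_r}$, which proves (2.6). By (2.7), $\int M_Cw\,dx\le\int M^0w^*\,dx<\infty$, so (I) is maintained.

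*Step 4: the hidden variables.* For each intrinsic $C$ we construct functions $\delta_{C,j}(x_{\bar D_j},\lambda_{H_j})$, $j\in C$, with $\int\delta_{C,j}\,dx_j=0$. Writing $\mathbf E$ for expectation over the hidden variables, they will satisfy
$$\begin{aligned}
\mathbf E\prod_{j\in C}|\delta_{C,j}|&\le M_C,&\qquad \mathbf E\prod_{j\in C}\delta_{C,j}&=\Delta_C,\\
\mathbf E\prod_{j\in A}|\delta_{C,j}|&\le1,&\qquad \mathbf E\prod_{j\in A}\delta_{C,j}&=0\qquad(\emptyset\ne A\subsetneq C).
\end{aligned}\tag{2.8}$$
If $C=\{j\}$, take $\delta_{C,j}=\Delta_C$.

Otherwise choose a spanning tree of $C$ whose edges are links. Let $b_r\ge1$ bound all the $|f_{r,j}|$, and choose $\pi_r>0$ with $\pi_r^{1/2}b_r^{|C|}\le2^{-r}$. For each tree edge $e$ take a fair sign $\sigma_e$ and an integer $\rho_e\ge0$ with $\mathbf P(\rho_e=r)=\pi_r$ for $r\geq1$, all independent. Make $(\sigma_e,\rho_e)$ a component of one common hidden cause of the two ends of $e$. Put
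$$\xi_{e,r}=\pi_r^{-1/2}\sigma_e1_{\{\rho_e=r\}},\qquad \delta_{C,j}=\sum_{r\ge1}f_{r,j}\prod_{e\ni j}\xi_{e,r}.$$
At most one term of the sum is non-zero, so $\int\delta_{C,j}\,dx_j=0$.

We have $\xi_{e,r}\xi_{e,s}=0$ for $r\ne s$, $\mathbf E\xi_{e,r}^2=1$ and $\mathbf E|\xi_{e,r}|=\pi_r^{1/2}$. In the product over all of $C$, the only surviving terms are those using the same $r$ at every vertex. This gives the first line of (2.8).

If $\emptyset\neq A\subsetneq C$, the expected absolute value factorises over the components of $A$ in the tree. At least one tree edge leaves each component, so each factor is at most $\sum_r\pi_r^{1/2}b_r^{|C|}\le1$. The sign on such an edge occurs exactly once in the product, so the product has expectation zero. This proves (2.8).

Use independent variables for different sets $C$, and put
$$g_j=1+\sum_{C\ni j}\delta_{C,j}.$$
Each $\Lambda_h$ is countable, and $\int g_j\,dx_j=1$.

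Expand $\prod_{j\in S}g_j$. In each term, every $j\in S$ selects either $1$ or an intrinsic set containing $j$. The sets selected by all of their members form a packing of $S$. By (2.8), the expected absolute value of the term is at most the product of the $M_C$ over this packing, which is integrable by (I). Thus we have a system.

Again by (2.8), a term has expectation zero if some set is selected by some but not all of its members. The remaining terms give $k_S=m_S$. In particular $k_{V_n}=p/p_x$ by (2.4), and this is (RCF). ∎

## 3. Smooth distributions

We now ask when the system can be proper. In this section each $\mathcal X_i$ is either $[0,1]$ or a finite set with at least two points, and $dx_i$ is uniform. We choose $E_i$ with $\frac13\le e_i\le\frac23$.

A function is *smooth* if it has continuous partial derivatives of total order up to $|V|^2+1$ in the continuous coordinates, boundary included. The sum of the supremum norms of the function and these derivatives is denoted by $\|F\|$, and all topological statements refer to this norm.

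Let $\mathcal N$ be the set of smooth, everywhere positive densities satisfying the conditions of Theorem 1. A system is *regular* if every $g_j$ lies between two positive constants. Let $\mathcal R$ be the set of members of $\mathcal N$ which satisfy (RCF) with a regular system. It contains, for example, all smooth positive product densities.

THEOREM 2. *For the state spaces just described:*

(a) *$\mathcal R$ is open in $\mathcal N$. Thus, for smooth densities sufficiently near any member of $\mathcal R$, Theorem 1 holds with a proper system in (1).*

(b) *Every $p\in\mathcal N$ satisfies* (RCF) *with factors $g_j$ lying between positive constants, if the $\mu_h$ are allowed to be finite signed measures of total mass one.*

3.1. *Bounded representations.* A *representation* of $F$ on $S\subseteq V_n$ is an identity
$$F=\int\prod_{j\in S}\varphi_j(x_{\bar D_j},\lambda_{H_j})\,d\mu,$$
where the $\varphi_j$ are bounded and measurable and $\mu=\prod\mu_h$ is any product probability measure. It is *centred* if $\int\varphi_j\,dx_j=0$ for all $j\in S$.

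Let $N_S(F)$ be the infimum of $\prod_j\sup|\varphi_j|$ over all representations. If $N_S(F)<\eta^{|S|}$, rescaling gives a representation with every $|\varphi_j|\le\eta$. Using independent hidden variables, we see that for disjoint $S$ and $S'$
$$N_{S\cup S'}(FF')\le N_S(F)\,N_{S'}(F').\tag{3.1}$$

Let $C$ be connected. Choose a spanning tree of links. For each tree edge $e$, place an independent fair sign $\sigma_e$ in a common hidden cause of its ends, and put $\tau_j=\prod_{e\ni j}\sigma_e$. For $A\subseteq C$,
$$\mathbf E\prod_{j\in A}\tau_j=\begin{cases}1&\text{if }A=\emptyset\text{ or }A=C,\\0&\text{otherwise.}\end{cases}\tag{3.2}$$

LEMMA 2. *Let $C$ be connected. Suppose that $F_r$ has a representation on $C$ with factors bounded by $\eta_r$, where $\sum\eta_r<\infty$. Then $\sum F_r$ has one with factors bounded by $\sum\eta_r$, which is centred if the given ones are. In particular $N_C^{1/|C|}$ is countably subadditive.*

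PROOF. Take the given representations $(\varphi^r_j)$ and copies $(\tau^r_j)$ of the signs, all independent. Put $\varphi_j=\sum_r\tau^r_j\varphi_j^r$. By (3.2), only those terms of $\prod_j\varphi_j$ which use the same $r$ at every vertex contribute to the integral. ∎

LEMMA 3. *There is a constant $B$ such that $N_C(F)\le B\|F\|$ for every connected $C$ and every smooth function $F$ of $x_{\bar C}$.*

PROOF. By Lemma 2 it suffices to treat $F$ multiplied by the indicator of one value of its discrete coordinates. Suppose there are $d\le|V|$ continuous coordinates. Higher-order reflection in the faces of the cube, followed by a cut-off, extends $F$ to a smooth function of period $2$ in each of them. The norm increases by at most a constant factor.

The Fourier coefficient at $m\in\mathbb Z^d$ is then at most a constant times $\|F\|(1+|m|)^{-|V|^2-1}$. In real form, each frequency contributes at most $2^d$ products of sines, cosines and indicators of single variables. Each such product has $N_C\le1$, since every $i\in\bar C$ belongs to some $\bar D_j$ with $j\in C$. As $(|V|^2+1)/|C|>d$, the $|C|$th roots of the absolute coefficients are summable, and Lemma 2 gives the result. ∎

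The next lemma changes $k_C$ by a prescribed amount, while leaving $k_S$ unchanged unless $S$ contains $C$.

LEMMA 4. *Consider a system with bounded factors. Let $C$ be connected, and suppose that $\int\Delta\,dx_j=0$ for every $j$ extreme in $C$ and that $N_C(\Delta)<\eta^{|C|}$. Then, after adding independent components to the hidden variables, there is a system with $|g_j'-g_j|\le2^{|C|+1}\eta$ for all $j$ and*
$$k'_S=\begin{cases}k_S+\Delta\,k_{S\setminus C}&\text{if }C\subseteq S,\\ k_S&\text{otherwise.}\end{cases}\tag{3.3}$$
*If $|C|\ge2$ and the $\mu_h$ may be finite signed measures of mass one, the same conclusion holds for every $\eta>0$, provided only that $N_C(\Delta)<\infty$.*

PROOF. Take a representation of $\Delta$ with $|\varphi_j|\le\eta$. For each extreme $j$ in turn, subtract $\int\varphi_j\,dx_j$ from $\varphi_j$. No other factor involves $x_j$, so this changes $\Delta$ by $\int\Delta\,dx_j=0$.

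For each non-extreme $i\in C$ choose $c(i)\in C$ with $i\to c(i)$, and let $G_i$ be either $E_i$ or its complement. Leave $\varphi_i$ unchanged for $x_i\in G_i$. For $x_i\notin G_i$, give it the value, constant in $x_i$, which makes its integral over $x_i$ zero. When this has been done for every such $i$, multiply each $\varphi_{c(i)}$ by $1_{G_i}(x_i)$.

The result is a centred representation of $\Delta\prod_i1_{G_i}(x_i)$ with factors bounded by $2\eta$. Sum over the at most $2^{|C|}$ choices of the $G_i$. By Lemma 2, $\Delta$ has a centred representation $(\delta_j)$ with $|\delta_j|\le2^{|C|+1}\eta$.

Take this representation and a new set of signs $\tau_j$ independent of each other and of the given system. Put $g_j'=g_j+\tau_j\delta_j$ for $j\in C$, and $g'_j=g_j$ otherwise. Then $\int g_j'\,dx_j=1$, and expanding the product and using (3.2) gives (3.3).

For the last assertion, apply the construction to $\Delta/t$ with $t$ large. On one tree edge, replace the sign by a pair of signs $(\sigma,\sigma')$, one for each end, with weights $(1+t\sigma\sigma')/4$. Each sign has mean zero and their product has mean $t$. Thus (3.2) still holds, except that the value at $A=C$ becomes $t$, and we obtain (3.3) again. ∎

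3.2. *Positive factors.*

PROOF OF THEOREM 2. List the intrinsic sets in order of increasing size. Suppose that a system satisfies $k_K=q_K$ for all $K$ listed before $C$, and put $\Delta=q_C-k_C$. By (2.1) and (2.2), $\int\Delta\,dx_j=0$ for every $j$ extreme in $C$. An application of Lemma 4 then achieves $k_C=q_C$. It preserves the earlier equalities, because no earlier set contains $C$. At the end of the list, (2.1) and (2.2) give (RCF). It remains to control the size of the changes.

(a) Let $p^0\in\mathcal R$ have the regular system $(g^0_j)$, and let $p^\nu\to p^0$ in $\mathcal N$. We show that $p^\nu\in\mathcal R$ for large $\nu$.

The kernels $q_C^\nu$ are formed from $p^\nu$ by integration, multiplication and division by positive functions. They are therefore smooth and converge to $q_C^0$. Also $q_C^0=k_C^0$, by the first part of the proof of Theorem 1.

Carry out the procedure above for each $p^\nu$, starting from $(g_j^0)$. We claim that at every stage, as $\nu\to\infty$,
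$$\sup|g_j^\nu-g^0_j|\to0\ \text{ for all }j,\qquad N_K(q_K^\nu-k_K^\nu)\to0\ \text{ for all intrinsic }K.\tag{3.4}$$
At the start this follows from Lemma 3.

At the stage for $C$ we have $N_C(\Delta^\nu)\to0$, so Lemma 4 can be applied with $\eta=\eta_\nu\to0$. This preserves the first part of (3.4). For $K\supseteq C$, the function $k_K^\nu$ changes by $\Delta^\nu k^\nu_{K\setminus C}$, and by (3.1)
$$N_K(\Delta^\nu k^\nu_{K\setminus C})\le N_C(\Delta^\nu)\prod_{j\in K\setminus C}\sup|g_j^\nu|\to0.$$
By Lemma 2 the second part of (3.4) is preserved too.

There are finitely many stages, and the $g_j^0$ lie between positive constants. Hence the final system is regular for large $\nu$.

(b) Start with trivial hidden variables. Put $g_j=q_{\{j\}}$ if $\{j\}$ is intrinsic, and $g_j=1$ otherwise. This system is regular, and only sets with $|C|\ge2$ need correction.

By (3.3), every $k_S$ remains smooth throughout the procedure. Hence each $\Delta$ is smooth, and $N_C(\Delta)<\infty$ by Lemma 3. At each stage use the last assertion of Lemma 4, with $\eta$ so small that the factors remain between positive constants. ∎

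In a proper system, $k_C$ is the density of $X_C$ when all other observed variables are set by intervention. For intrinsic $C$ it equals $q_C$, and so is determined by $p$. For other connected sets, the results of Huang and Valtorta (2006) and Shpitser and Pearl (2006) provide some distribution at which it is not determined. The proof above shows that this happens at every member of $\mathcal R$.

COROLLARY. *Let $p\in\mathcal R$, and let $C$ be connected but not intrinsic. Then $p$ satisfies* (RCF) *with two regular systems having different $k_C$.*

PROOF. Apply Lemma 4 to a regular system for $p$, with $\Delta=\nu^{-1}\prod_{j\in C}u_j$ and $\eta=\eta_\nu\to0$. The resulting systems satisfy (3.4) with $p^\nu=p$. Now carry out the procedure in (a), omitting stages at which there is nothing to correct. By (3.3), corrections occur only at intrinsic sets containing $C$. These contain $C$ strictly, so the change in $k_C$ persists. For large $\nu$ the final system is regular. ∎

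EXAMPLE 2. Take three endogenous vertices with no arrows between them, and one hidden cause for each pair. Condition (3) imposes no constraint. So every strictly positive density of three non-constant variables has a factorisation with real factors. By Theorem 2, every smooth density on $[0,1]^3$ sufficiently close to a smooth positive product density has a proper one.

EXAMPLE 3. Both parts of Theorem 2 fail for continuous densities with the supremum norm. Let $1$ and $2$ be non-adjacent exogenous vertices with values in $[0,1]$. Let $3$ and $4$ take the values $\pm1$, with arrows $1\to3$ and $2\to4$ and a common hidden cause. If $|c|\le1$ and $0<\varepsilon<1$, the density
$$p=1+\varepsilon x_3x_4\,c(x_1,x_2)$$
satisfies (3).

For $n=2,4,8,\dots$ let $(a^n_{st})$ be a Hadamard matrix of order $n$. Choose continuous functions $\beta_{n,s}:[0,1]\to[0,1]$, $1\le s\le n$, with all supports disjoint, each equal to $1$ on some interval. The function
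$$c(x_1,x_2)=\sum_nn^{-1/4}\sum_{s,t}a^n_{st}\,\beta_{n,s}(x_1)\beta_{n,t}(x_2)$$
is continuous, and $|c|\le1$.

Suppose that (RCF) holds with non-negative factors and a finite signed measure $\mu$. Taking the conditional mean of $X_3X_4$ gives
$$\varepsilon c(x_1,x_2)=\int y(x_1,\lambda)\,z(x_2,\lambda)\,d\mu,\qquad |y|,|z|\le1.$$
Average over the intervals on which $\beta_{n,s}$ and $\beta_{n,t}$ equal $1$, multiply by $a^n_{st}$, and sum over $s,t$. The Hadamard matrix has operator norm $n^{1/2}$, so
$$\varepsilon n^{7/4}\le n^{3/2}\,|\mu|(\Lambda).$$
This is false for large $n$, however small $\varepsilon$ is. The example also explains why Theorem 1 places the negative values in the factors.

## 4. Discrete distributions

Suppose now that every $\mathcal X_i$ is finite, with at least two points. Smoothness is then automatic. Let $\mathcal M$ be the set of strictly positive distributions which satisfy (1) of Theorem 1 with a proper system. This is the positive part of the usual hidden variable model, and $\mathcal R\subseteq\mathcal M\subseteq\mathcal N$.

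PROPOSITION. *For these state spaces:*

(i) *A strictly positive $p$ belongs to $\mathcal N$ if and only if $p_x$ is Markov over $\mathfrak G_x$ and* (RCF) *holds with finite sets $\Lambda_h$, strictly positive factors, and real weights $\mu_h$ summing to one.*

(ii) *$\mathcal R$ is the set of margins of the strictly positive distributions on $V\cup W$, with finite-valued hidden variables, which factorise in the sense of Kiiveri et al. It is open in $\mathcal N$ and dense in $\mathcal M$.*

PROOF. We first make the hidden variables finite, by the argument of Rosset *et al.* (2018). Take bounded factors and integrate out all hidden variables except $\lambda_h$. This expresses the finite vector $p$ as the $\mu_h$-integral of a bounded vector-valued function of $\lambda_h$.

The integral lies in the affine hull of the range of this function, and in its convex hull if $\mu_h\ge0$. Hence $\mu_h$ may be replaced by finitely many weights summing to one, positive in the latter case. We repeat this for each $h$.

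Necessity in (i) now follows from Theorem 2(b). Sufficiency follows from the proof that (1) implies (2), which used the system only through (2.1) and the dependence of $k_S$ on $x_{\bar S}$ alone.

For (ii), a regular system with finite $\Lambda_h$ and positive weights gives the strictly positive joint distribution $p_x\prod\mu_h\prod g_j$, and conversely. Openness is Theorem 2(a). For density, replace each factor $g_j$ of a proper system by $(1-\varepsilon)g_j+\varepsilon$ and let $\varepsilon\to0$. ∎

We close with the relation of these results to earlier work. Part (i) implies the algebraic statement of Evans (2018), that a polynomial vanishing on $\mathcal M$ vanishes on $\mathcal N$. Indeed, fix $p_x$ and finite sets $\Lambda_h$. Then (RCF) is a polynomial map on the affine space of normalised factors and weights. A polynomial identity which holds on the open set of positive parameters holds on the whole space. Part (i) adds that every point of $\mathcal N$ is actually attained by such a map. Part (ii) adds that $\mathcal M$ and $\mathcal N$ coincide near the margin of every strictly positive model with finite-valued hidden variables.

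Factorisations with negative values are familiar in the study of Bell experiments, where one hidden variable acts on all the outcomes and each outcome has its own exogenous input. For those graphs and finite state spaces, the corresponding representation is due to Abramsky and Brandenburger (2011) and Al-Safi and Short (2013). Becsi and Hoban proved it for a further class of graphs and conjectured that signed models yield the nested model in general. Part (i) establishes this for strictly positive distributions. We make no claim about distributions with zeros.

## 5. Acknowledgements

The derived pairs and the identities (2.1) come from Tian and Pearl (2002). The conclusion of Step 1 is a form of the invariance theorem of Richardson *et al.* (2023), reproved here in our setting. Formula (2.3) is modelled on the classical relation between moments and cumulants. The idea of perturbing the factors so that only their joint effect on a connected set survives is used by Evans (2018) at the uniform distribution, and is the closest precursor of Lemma 4.

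## References

S. Abramsky and A. Brandenburger (2011), 'The sheaf-theoretic structure of non-locality and contextuality', *New J. Phys.* **13**, 113036.

S. W. Al-Safi and A. J. Short (2013), 'Simulating all nonsignaling correlations via classical or quantum theory with negative probabilities', *Phys. Rev. Lett.* **111**, 170403.

P. Becsi and M. J. Hoban, 'Bounding classical and quantum correlations in Bayesian networks with quasiprobabilities' (preprint; cited from memory).

J. F. Clauser, M. A. Horne, A. Shimony and R. A. Holt (1969), 'Proposed experiment to test local hidden-variable theories', *Phys. Rev. Lett.* **23**, 880–884.

R. J. Evans (2016), 'Graphs for margins of Bayesian networks', *Scand. J. Statist.* **43**, 625–648.

R. J. Evans (2018), 'Margins of discrete Bayesian networks', *Ann. Statist.* **46**, 2623–2656.

R. J. Evans (2023), 'Latent-free equivalent mDAGs', arXiv:2209.06534.

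M. Frydenberg (1990), 'The chain graph Markov property', *Scand. J. Statist.* **17**, 333–353.

Y. Huang and M. Valtorta (2006), 'Pearl's calculus of intervention is complete', *Proc. 22nd Conference on Uncertainty in Artificial Intelligence*.

H. Kiiveri, T. P. Speed and J. B. Carlin (1984), 'Recursive causal models', *J. Austral. Math. Soc. Ser. A* **36**, 30–52.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer (1990), 'Independence properties of directed Markov fields', *Networks* **20**, 491–505.

M. H. A. Newman (1942), 'On theories with a combinatorial definition of "equivalence"', *Ann. of Math.* **43**, 223–243.

T. S. Richardson, R. J. Evans, J. M. Robins and I. Shpitser (2023), 'Nested Markov properties for acyclic directed mixed graphs', *Ann. Statist.* **51**, 334–361.

J. M. Robins (1986), 'A new approach to causal inference in mortality studies with a sustained exposure period', *Math. Modelling* **7**, 1393–1512.

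D. Rosset, N. Gisin and E. Wolfe (2018), 'Universal bound on the cardinality of local hidden variables in networks', *Quantum Inf. Comput.* **18**, 910–926.

I. Shpitser and J. Pearl (2006), 'Identification of joint interventional distributions in recursive semi-Markovian causal models', *Proc. 21st National Conference on Artificial Intelligence*.

J. Tian and J. Pearl (2002), 'On the testable implications of causal models with hidden variables', *Proc. 18th Conference on Uncertainty in Artificial Intelligence*, 519–527.

T. Verma and J. Pearl (1990), 'Equivalence and synthesis of causal models', *Proc. 6th Conference on Uncertainty in Artificial Intelligence*.
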